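\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\pf}{\par\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\Box$\bigskip}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tq}{\widetilde{q}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{Discounted continuous-time Markov decision processes with a subsolution in place of a lower bounding function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent{\bf Abstract:} This paper deals with discounted continuous-time Markov decision processes in Borel spaces with cost rates of both signs. We extend the existence theorem of Guo, Piunovskiy and Zhang to models that need not have a lower bounding function, compact action sets, or transition rates bounded in the action. Call a cost rate tame if its optimality equation has a subsolution that obeys a Dynkin formula under deterministic stationary policies, and from which value iteration is inf-compact in the action. A tame cost rate admits a deterministic stationary optimal policy. A constrained problem with a feasible policy of finite cost admits a stationary optimal policy if the positively weighted sums of its cost rates near one Lagrange multiplier (possibly zero) are tame, and either the subsolutions are nonpositive or the negative parts of the cost rates are integrable. The rewards need not be uniformly integrable, even over the feasible policies. Tameness follows from continuity, coercivity and drift conditions in which the cost may pay for the drift. For stable, nonexplosive, setwise continuous models, and a cost rate with a finite value and an integrable negative part, tameness is also necessary if the existence statements are to hold together with arbitrary nonnegative lower semicontinuous cost rates.
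\bigskip

\section{Introduction}

This paper deals with the discounted continuous-time Markov decision process (CTMDP) in Borel state and action spaces, whose cost rates may be unbounded from above and from below. The question is whether a stationary policy is optimal among all history-dependent policies, with or without constraints.

The usual treatment of signed cost rates bounds their absolute values by a drift function, see \cite{Blok,Guo,PZ11} and the monograph \cite{PZbook}. Guo, Piunovskiy and Zhang \cite{GPZ} showed that it is enough to bound the negative parts. Their theorem rests on a lower bounding function that grows more slowly than the discount rate under every action, on a second drift function that keeps a transformed process from exploding, and on compactness-continuity conditions. These hypotheses restrict all policies, including those that nobody would use. They exclude, for instance, a model in which a stock can be made to grow arbitrarily fast, but only at a price that makes fast growth unprofitable.

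Feinberg's reduction \cite{F04,F12} turns the CTMDP into a discrete-time model with the total cost criterion, but the discrete-time results known to us have the same limitation. Those in \cite{DHP,PZ24} concern nonnegative costs. For signed costs, Feinberg, Ja\'skiewicz and Nowak \cite{FJN} assume compact action sets and a bound on the rewards that is uniformly integrable, with uniformly small tails, over all policies. Dufour and Genadot \cite{DG} assume compact action sets, a dominating kernel, the Slater condition, and a uniform bound on the expected positive parts of the rewards.

The contributions of this paper are the following. First, we prove the existence of a deterministic stationary optimal policy for each cost rate that is \emph{tame} in the sense of Definition \ref{Dtame}. For the constrained problem we obtain a stationary optimal policy when the weighted sums of the cost rates near one Lagrange multiplier are tame, under a feasibility condition and a sign or integrability condition (Theorem \ref{Tmain}). Second, we derive tameness from conditions on the primitives (Theorem \ref{Tdrift}). They contain those of \cite{GPZ}, and allow noncompact action sets, transition rates unbounded in the action, and explosion. In Example \ref{Ex} the expected rewards are unbounded over the policies, the objective is not lower semicontinuous on the feasible set, and our conditions hold up to a parameter value at which optimal policies cease to exist. Third, we prove a converse (Theorem \ref{Tconv}). It concerns stable, nonexplosive, setwise continuous models and a cost rate with a finite value and an integrable negative part. There, tameness is equivalent to the validity of both existence statements for this cost rate, accompanied by arbitrary nonnegative cost rates that are lower semicontinuous in the action.

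Several ingredients are borrowed. Instead of the multiplicative transformation of \cite{GPZ}, we use an additive change of the cost rate, which is familiar from storage functions \cite{Willems} and reward shaping \cite{Ng}. Our exactness requirement is a form of the equalizing property of Dubins and Savage \cite{DS}. The value iteration argument for nonnegative costs is standard \cite{FKZ,Schal}. Lexicographic minimization over performance sets was used in \cite{FS}, and integrals of multifunctions go back to \cite{Aumann}. Optimal policies built from $N+1$ deterministic ones, for $N$ constraints, are known under other hypotheses \cite{FJN,PZ24}. What lets us go further is that no topology on occupation measures is used. We work with finite-dimensional sets defined by the scalar value functions (Lemmas \ref{Laumann}--\ref{Lextreme}), and then carry the Dynkin formula over from deterministic to randomized policies (Lemma \ref{Lrandom}).

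Section \ref{Smodel} describes the model. Section \ref{Smain} contains the statements and their proofs, and Section \ref{Sconcl} concludes. The facts we use from measure theory and convex analysis are stated in the appendix.

\section{Model description and problem statement}\label{Smodel}

Measurable means Borel measurable. We put $0\cdot\infty:=0$ and $\infty-\infty:=\infty$, and write $\mu(g):=\int g^+d\mu-\int g^-d\mu$ for a measure $\mu$. Thus $\mu(g)<\infty$ if and only if $\mu(g^+)<\infty$. A function $g$ is inf-compact if $\{g\le t\}$ is compact for each $t\in\R$.

The state space $S$ and the action space $A$ are nonempty Borel spaces. The set $\K=\{(x,a):a\in A(x)\}$ of admissible pairs is measurable and contains the graph of a measurable mapping from $S$ to $A$. The jump rates are given by a finite kernel $\tq(dy|x,a)$ on $S$ given $\K$ with $\tq(\{x\}|x,a)=0$. Let
\[
q_x(a):=\tq(S|x,a),\qquad q(dy|x,a):=\tq(dy|x,a)-q_x(a)\delta_x(dy),\qquad \overline q_x:=\sup_{a\in A(x)}q_x(a).
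\]
The model is called stable if $\overline q_x<\infty$ for all $x$. Stability is not assumed unless we say so.

Write $h_n=(x_0,\theta_1,x_1,\dots,\theta_n,x_n)$ for a history of states and sojourn times, and let $t_n:=\theta_1+\dots+\theta_n$ and $t_\infty:=\lim_n t_n$.

\begin{definition}
A policy $\pi$ is a sequence of stochastic kernels $\pi_n(da|h_n,s)$, $s>0$, concentrated on $A(x_n)$, such that
\[
\Lambda_n(h_n,t):=\int_0^t\int_A q_{x_n}(a)\pi_n(da|h_n,s)ds
\]
is a continuous $[0,\infty]$-valued function of $t\ge0$. It is stationary if $\pi_n(da|h_n,s)=\varphi(da|x_n)$ for a stochastic kernel $\varphi$, and deterministic stationary if moreover $\varphi(da|x)=\delta_{f(x)}(da)$ for a measurable mapping $f$.
\end{definition}

The requirement on $\Lambda_n$ is automatic in a stable model. For a stationary policy it says that $\int q_x(a)\varphi(da|x)<\infty$. The letter $f$ always denotes a deterministic stationary policy.

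Under $P_x^\pi$ we have $x_0=x$, and the conditional law of $(\theta_{n+1},x_{n+1})$ on $(0,\infty)\times S$ given $h_n$ is
\[
e^{-\Lambda_n(h_n,s)}\int_A\tq(dy|x_n,a)\pi_n(da|h_n,s)\,ds.
\]
With the remaining probability there are no more jumps; all later sojourn times are then $\infty$, and all later states equal a point $x_\infty\notin S$. No cost is incurred after $t_\infty$. A policy is nonexplosive if $P_x^\pi(t_\infty=\infty)=1$ for all $x$.

Fix a discount rate $\alpha>0$. The occupation measure $\eta_x^\pi$ is the finite measure on $\K$ given by
\[
\eta_x^\pi(g)=\sum_{n\ge0}E_x^\pi\left[I\{x_n\in S\}\int_{t_n}^{t_{n+1}}e^{-\alpha t}\int_Ag(x_n,a)\pi_n(da|h_n,t-t_n)dt\right],\qquad g\ge0.
\]
A cost rate is a measurable function $c:\K\to(-\infty,\infty]$, and its value function is $V_c(x):=\inf_\pi\eta_x^\pi(c)$. Given cost rates $c_0,\dots,c_N$ and real numbers $d_1,\dots,d_N$, we study the unconstrained problem
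\begin{equation}\label{PU}
\mbox{Minimize over $\pi$:}\quad \eta_x^\pi(c_0),\qquad x\in S,
\end{equation}
and the constrained problem
\begin{equation}\label{PC}
\mbox{Minimize over $\pi$:}\quad \eta_x^\pi(c_0)\quad\mbox{such that}\quad\eta_x^\pi(c_j)\le d_j,\quad j=1,\dots,N.
\end{equation}
An optimal policy for (\ref{PU}) must be optimal for all $x$ at once. In (\ref{PC}) the initial state $x$ is fixed.

We need the identities behind Feinberg's reduction \cite{F04,F12}, which do not depend on stability. Put
\[
P(dy|x,a):=\frac{\tq(dy|x,a)}{\alpha+q_x(a)},\qquad g^\circ(x,a):=\frac{g(x,a)}{\alpha+q_x(a)},\qquad Pu(x,a):=\int_Su(y)P(dy|x,a).
\]
For given $x$ and $\pi$, define $\nu_n(\Gamma):=E_x^\pi[e^{-\alpha t_n}I\{x_n\in\Gamma\}]$ on $S$, and define $\mu_n$ on $\K$ by
\[
\mu_n(g^\circ):=E_x^\pi\left[I\{x_n\in S\}e^{-\alpha t_n}\int_0^\infty e^{-\alpha s-\Lambda_n(h_n,s)}\int_Ag(x_n,a)\pi_n(da|h_n,s)ds\right],\qquad g\ge 0.
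\]
Condition on $h_n$ and use $\int_0^\infty e^{-\alpha s-\Lambda_n}d(\alpha s+\Lambda_n)=1$. This gives
\begin{equation}\label{Eflow}
\nu_0=\delta_x,\quad \mu_n(dy\times A)=\nu_n(dy),\quad \nu_{n+1}=\mu_nP,\quad \eta_x^\pi(g)=\sum_{n\ge0}\mu_n(g^\circ)\quad(g\ge0).
\end{equation}
For a stationary policy $\varphi$, let $\sigma(da|y)$ be the probability measure proportional to $(\alpha+q_y(a))\varphi(da|y)$. Let $P_\varphi(\cdot|y)$ and $g_\varphi^\circ(y)$ be the averages of $P(\cdot|y,a)$ and $g^\circ(y,a)$ with respect to $\sigma(da|y)$. Then $\mu_n(dy\times da)=\nu_n(dy)\sigma(da|y)$, so that
\begin{equation}\label{Estat}
\nu_n=P_\varphi^n(\cdot|x),\qquad \eta_x^\varphi(g)=\sum_{n\ge0}P_\varphi^ng_\varphi^\circ(x)\quad(g\ge0).
\end{equation}

The following notion takes over the role of the lower bounding function.

\begin{definition}
A measurable function $u:S\to\R$ is a subsolution for the cost rate $c$ if $u\le V_c^+$ and the residual
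\[
r(x,a):=c(x,a)+\int_Su(y)\tq(dy|x,a)-(\alpha+q_x(a))u(x)
\]
is nonnegative on $\K$.
\end{definition}

The inequality $u\le V_c^+$ is automatic if $u\le0$. Note that $r^\circ=c^\circ+Pu-u$, and that $r(x,a)<\infty$ if and only if $c(x,a)<\infty$ and $u$ is $P(\cdot|x,a)$-integrable.

\begin{lemma}\label{Lbasic}
Let $u$ be a subsolution for $c$ with residual $r$. If $\eta_x^\pi(c)<\infty$, then $c$ and $r$ are $\eta_x^\pi$-integrable, $u$ is $\nu_n$-integrable for each $n$, and
\[
\eta_x^\pi(c)=u(x)+\eta_x^\pi(r)+\lim_{n\to\infty}\nu_n(u^-).
\]
In particular, $\eta_x^\pi(c)\ge u(x)+\eta_x^\pi(r)$ for all $x$ and $\pi$.
\end{lemma}
\pf Given $h_n$, the continuation of $\pi$ is a policy started at $x_n$. Since $u^+\le V_c^+\le V_{c^+}$, it follows that
\[
\nu_n(u^+)\le\sum_{k\ge n}\mu_k((c^+)^\circ).
\]
The right side is finite and tends to zero. The identity
$r^\circ+(c^-)^\circ+Pu^-+u^+=(c^+)^\circ+Pu^++u^-$
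holds wherever its right side is finite, hence $\mu_k$-almost everywhere. Integrate it with respect to $\mu_k$ and use (\ref{Eflow}). By induction on $k$, all the integrals are finite. Summation gives
\[
\sum_{k<n}\mu_k\big(r^\circ+(c^-)^\circ\big)+\nu_n(u^-)=\sum_{k<n}\mu_k((c^+)^\circ)+\nu_n(u^+)-u(x).
\]
The right side converges to $\eta_x^\pi(c^+)-u(x)$. Hence both terms on the left have finite limits, and the formula follows. The last assertion is trivial if $\eta_x^\pi(c)=\infty$. \done

\section{Main statement and its proof}\label{Smain}
\subsection{Conditions, statements and comments}

\begin{definition}\label{Dtame}
\begin{itemize}
\item[(a)] A subsolution $u$ for $c$ with residual $r$ is exact if
\[
\eta_x^f(c)=u(x)+\eta_x^f(r)
\]
for each $x\in S$ and each deterministic stationary policy $f$. Both sides may be $+\infty$.
\item[(b)] The cost rate $c$ is tame if it has an exact subsolution with the following property. In the recursion
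\[
U_0:=0,\qquad U_{k+1}(x):=\inf_{a\in A(x)}\{r^\circ(x,a)+PU_k(x,a)\},
\]
the function in braces is inf-compact on $A(x)$ for all $k$ and $x$.
\end{itemize}
\end{definition}

The functions $U_k$ are then measurable, by induction and Theorem \ref{TAK}. A positive multiple of a tame cost rate is tame.

For problem (\ref{PC}), let $d_0$ be the infimum of $\eta_x^\pi(c_0)$ over the feasible policies, and write $\bc=(c_0,\dots,c_N)$ and $\bd=(d_0,\dots,d_N)$. We call $\lambda\in[0,\infty)^{N+1}$ a multiplier if
\[
\lambda\cdot\eta_x^\pi(\bc)\ge\lambda\cdot\bd
\]
for each policy $\pi$, feasible or not, such that all $c_i$ are $\eta_x^\pi$-integrable. The vector $\lambda=0$ is always a multiplier.

\begin{condition}\label{Ccon}
\begin{itemize}
\item[(a)] Some feasible policy for (\ref{PC}) satisfies $\eta_x^\pi(c_0)<\infty$.
\item[(b)] There are a multiplier $\lambda$ and $\epsilon>0$ such that $b\cdot\bc$ is tame for each $b\in\lambda+(0,\epsilon)^{N+1}$.
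\item[(c)] Either the subsolutions in (b) can be chosen nonpositive, or $\eta_y^f(c_i^-)<\infty$ for all $i$, $y$ and $f$.
\end{itemize}
\end{condition}

With $\lambda=0$, part (b) asks that the strictly positive combinations of the cost rates be tame. A nonzero multiplier is useful when some combinations are not tame. Neither the Slater condition nor tameness of the individual $c_i$ is required. Our main statement is the following.

\begin{theorem}\label{Tmain}
\begin{itemize}
\item[(a)] If $c_0$ is tame, then problem (\ref{PU}) has a deterministic stationary optimal policy.
\item[(b)] Under Condition \ref{Ccon}, problem (\ref{PC}) has a finite value and a stationary optimal policy. This policy can be chosen to use at most $N+1$ actions in each state.
\end{itemize}
\end{theorem}

The next two conditions allow one to check tameness from the primitives. The first concerns a cost rate $c$, and the second a residual $r$.

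\begin{condition}\label{Cdrift}
There are measurable functions $w,w':S\to[0,\infty)$ and constants $\rho<\alpha$, $\gamma\in[0,1)$ and $\rho',M\ge0$ such that the following hold on $\{c<\infty\}$.
\begin{itemize}
\item[(a)] $\int_Sw(y)q(dy|x,a)\le\rho w(x)+\gamma c^+(x,a)-c^-(x,a)$.
\item[(b)] $\int_Sw'(y)q(dy|x,a)\le\rho'w'(x)+Mc^+(x,a)$.
\item[(c)] For each $\varepsilon>0$ there is a constant $M_\varepsilon$ such that $q_x(a)w(x)\le M_\varepsilon(w(x)+c^+(x,a))$ whenever $w(x)>\varepsilon w'(x)$.
\end{itemize}
\end{condition}

\begin{condition}\label{Ccont}
One of the following holds.
\begin{itemize}
\item[(W)] The function $\int_Sg(y)\tq(dy|x,a)$ is continuous on $\K$ for each bounded continuous $g$, and $r$ is lower semicontinuous on $\K$. If $y_k\to y$ in $S$, $a_k\in A(y_k)$ and $\sup_kr^\circ(y_k,a_k)<\infty$, then $\{a_k\}$ has a limit point in $A(y)$.
\item[(S)] The model is setwise continuous, that is, $\int_Sg(y)\tq(dy|x,\cdot)$ is continuous on $A(x)$ for each $x$ and each bounded measurable $g$. The function $r^\circ(x,\cdot)$ is inf-compact on $A(x)$ for each $x$.
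\end{itemize}
\end{condition}

\begin{theorem}\label{Tdrift}
\begin{itemize}
\item[(a)] Under Condition \ref{Cdrift}, $-w$ is an exact subsolution for $c$.
\item[(b)] If $c$ has an exact subsolution whose residual satisfies Condition \ref{Ccont}, then $c$ is tame.
\end{itemize}
\end{theorem}

Let us deduce the main theorem of \cite{GPZ} (Theorem 3.1 in the preprint version). Its hypotheses are as follows.
\begin{itemize}
\item A continuous function $w_0\ge1$ satisfies $\int w_0(y)q(dy|x,a)\le\rho_0w_0(x)$ with $\rho_0<\alpha$, and $c_i^-\le Lw_0$.
\item A function $w'>0$ satisfies Condition \ref{Cdrift}(b) with $M=0$. There are sets $S_m\uparrow S$, on each of which $\overline q_x$ is bounded, such that $\inf_{S\setminus S_m}w'/w_0\to\infty$.
\item The multifunction $A(\cdot)$ is compact-valued and upper semicontinuous, the $c_i$ are lower semicontinuous, and $\int g(y)\tq(dy|x,a)$ is continuous for each continuous $g$ with $g/w_0$ bounded.
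\end{itemize}
For the constrained problem, a feasible policy with a finite value is also assumed.

Let $c=b\cdot\bc$ with all $b_i>0$. Take $\rho\in(\rho_0,\alpha)$ and $w=L(\rho-\rho_0)^{-1}(\sum_ib_i)w_0$. Then Condition \ref{Cdrift} holds with $\gamma=M=0$; for part (c), note that $\{w>\varepsilon w'\}\subseteq S_m$ for large $m$. The residual of $-w$ satisfies (W). So Theorem \ref{Tmain}(b) applies with $\lambda=0$. The same argument with $c=c_0$ shows that Theorem \ref{Tmain}(a) applies.

The terms with $c^+$ in Condition \ref{Cdrift} let an action produce a large drift or a large jump rate, provided that it is expensive. The next example shows the effect.

\begin{example}\label{Ex}\rm
Let $S=[1,\infty)$, $A(x)=[0,\infty)$ and $\tq(\cdot|x,a)=a\delta_{2x}$, so that a stock doubles at the chosen rate. Let $R:S\to[0,\infty)$ be upper semicontinuous with $R_\infty:=\limsup_{x\to\infty}R(x)/x<\infty$. Put
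\[
c_0(x,a)=-R(x),\qquad c_1(x,a)=a^2x,\qquad c=\kappa c_0+c_1\quad(\kappa>0).
\]

Suppose $\kappa R_\infty<\alpha^2$. Choose $\gamma\in(0,1)$, $\rho\in(0,\alpha)$ and $L\ge0$ with $\kappa R(x)\le\gamma\rho^2x+L$. Let $w(x)=2\gamma\rho x+L/\rho$ and $w'=0$. Since $\gamma c^+-c^-\ge\gamma a^2x-\kappa R$, we have
\[
\rho w+\gamma c^+-c^-\ge\gamma(\rho^2+a^2)x\ge2\gamma\rho ax=\int_Sw(y)q(dy|x,a).
\]
Condition \ref{Cdrift}(c) follows from $ax\le x+a^2x\le x+c^++\kappa R$. Also (W) holds, because $r^\circ\ge(1-\gamma)c^+/(\alpha+a)\to\infty$ as $a\to\infty$, locally uniformly in $x$. Hence $c$ is tame, with a nonpositive subsolution.

Consequently, Theorem \ref{Tmain}(b) applies to $(c_0,c_1)$ with $\lambda=0$ for every budget $d_1\ge0$ if $R_\infty=0$. If $R_\infty>0$, it applies whenever there is a multiplier $(\kappa,1)$ with $\kappa R_\infty<\alpha^2$.

Now let $R(x)=x$. For $0<s\le\alpha$ and $\kappa=2\alpha s-s^2$, the function $-2sx$ is a subsolution for $c$ with residual $x(a-s)^2$. A constant action $a<\alpha$ has the cost vector $(-x,a^2x)/(\alpha-a)$. We draw four conclusions.
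\begin{itemize}
\item[(i)] There is no lower bounding function. The policy that uses $2\alpha$ up to the $n$th jump and $0$ afterwards has $\eta_x^\pi(c^-)\ge\kappa(4/3)^nx/\alpha$. A lower bounding function would bound this quantity uniformly in $\pi$.
\item[(ii)] Condition \ref{Ccon} holds for each $d_1>0$. Choose $s<\alpha$ with $s^2x/(\alpha-s)=d_1$, and let $\kappa=2\alpha s-s^2<\alpha^2$. The constant action $s$ gives $\kappa d_0+d_1\le-2sx$. So $(\kappa,1)$ is a multiplier by Lemma \ref{Lbasic}.
\item[(iii)] The objective is nevertheless not weakly lower semicontinuous on the feasible occupation measures, and $R$ is not uniformly integrable over them. Fix $0<t<d_1/(\alpha x)$. For $n>t$, use the action $\alpha t/(n-t)$ up to the first jump, $\alpha$ during the next $n$ sojourns, and $0$ afterwards. By (\ref{Eflow}), the cost vectors tend to $(-(1+t)x/\alpha,\alpha tx)$, so these policies are eventually feasible. Their occupation measures converge weakly to that of the constant action $0$, whose objective value is $-x/\alpha$.
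\item[(iv)] The inequality $\kappa R_\infty<\alpha^2$ cannot be relaxed to allow equality. For $\kappa=\alpha^2$, Lemma \ref{Lbasic} gives $\eta_x^\pi(c)\ge-2\alpha x+\eta_x^\pi(r)$, while a constant action $a<\alpha$ costs $-(\alpha+a)x$. An optimal policy would thus have cost $-2\alpha x$ and use $a=\alpha$ almost everywhere. This is impossible, since $c(\cdot,\alpha)=0$.
\end{itemize}
\end{example}

In Condition \ref{Ccont} one cannot replace $r^\circ$ by $r$. Let state $1$ jump to a costless absorbing state at a rate $a\in[0,\infty)$, with $c(1,a)=2\alpha+a$ and $u=0$. Then $V_c(1)=1$, but every policy costs $\mu_0(c^\circ)>1$.

For setwise continuous models we can go beyond examples. No compactness, semicontinuity or drift condition is assumed in the next statement.

\begin{theorem}\label{Tconv}
Suppose the model is stable and setwise continuous, and each deterministic stationary policy is nonexplosive. Let $c$ be a cost rate with $V_c(x)<\infty$ and $\eta_x^\pi(c^-)<\infty$ for all $x$ and $\pi$. Then the following are equivalent.
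\begin{itemize}
\item[(a)] The cost rate $c$ is tame.
\item[(b)] Problem (\ref{PU}) for $c$ has a deterministic stationary optimal policy. Moreover, if one of $c_0,\dots,c_N$ is $c$ and the others are nonnegative and lower semicontinuous in the action, then problem (\ref{PC}) has a stationary optimal policy whenever Condition \ref{Ccon}(a) holds.
\item[(c)] Problem (\ref{PU}) for $c$ has a deterministic stationary optimal policy. Moreover, if $N=1$, $c_1=c$, and $c_0$ is $[0,1]$-valued and continuous in the action, then problem (\ref{PC}) has an optimal policy whenever it has a feasible one.
\end{itemize}
\end{theorem}

This converse is about a family of problems, with all initial states and constraint constants. A single problem can be solvable without tameness, and we claim no converse for models that are only weakly continuous.

\subsection{Proof of the main statement}

The lemmas are stated at the points where the argument calls for them.
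\bigskip

\par\noindent\textit{\underline{Proof of Theorem \ref{Tmain}}.} Part (a) is contained in the first lemma.

\begin{lemma}\label{Lscalar}
Let $c$ be tame, with subsolution $u$ and residual $r$, and put $F:=c^\circ+PV_c$. Then $V_c$ is measurable, $V_c\ge u$, and
\[
F=u+r^\circ+P(V_c-u).
\]
For each $x$, the function $F(x,\cdot)$ is inf-compact with minimum $V_c(x)$. Some $f$ satisfies $\eta_x^f(c)=V_c(x)$ for all $x$.
\end{lemma}
\pf The functions $U_k$ increase to a measurable limit $U$. The function $r^\circ+PU$ is inf-compact in $a$, as an increasing limit of such functions, and it is bounded below by $U(x)$. If $U(x)<\infty$, the compact sets $\{a:r^\circ(x,a)+PU_k(x,a)\le U(x)\}$ are nonempty and decrease in $k$. So $U=\min_a(r^\circ+PU)$ everywhere.

Theorem \ref{TAK} gives a measurable minimizer $f$ on $\{U<\infty\}$, which we extend to $S$. Iterating $U=r_f^\circ+P_fU$ gives $\eta_x^f(r)\le U(x)$. For any policy, (\ref{Eflow}) gives $\nu_n(U_{k+1})\le\mu_n(r^\circ)+\nu_{n+1}(U_k)$, whence $U(x)\le\eta_x^\pi(r)$. By exactness and Lemma \ref{Lbasic},
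\[
\eta_x^f(c)=u(x)+U(x)\le\eta_x^\pi(c).
\]
Thus $V_c=u+U$ and $f$ is optimal. The formula for $F$ is clear where $r<\infty$. Where $r=\infty$, either $c=\infty$ or $Pu^+=\infty$, and both sides are infinite. \done

We turn to part (b). Let $G\subseteq(0,\infty)^{N+1}$ be the open convex cone of positive multiples of the points of $\lambda+(0,\epsilon)^{N+1}$. Let $G_0$ be the set of its rational points, and let
\[
G^*:=\{\zeta\in\R^{N+1}:b\cdot\zeta\ge0\ \mbox{for all }b\in G\}.
\]
For $b\in G$, denote by $u_b,r_b,V_b,F_b,f_b$ the objects of Lemma \ref{Lscalar} for $b\cdot\bc$. The unit vectors are $e_0,\dots,e_N$.

We first check that, for $b\in G$,
\begin{equation}\label{Eint}
\eta_y^f(b\cdot\bc)<\infty\quad\Longrightarrow\quad\mbox{all $c_i$ are $\eta_y^f$-integrable.}
\end{equation}
By Lemma \ref{Lbasic}, $b\cdot\bc$ is integrable, so the claim is clear under the second alternative of Condition \ref{Ccon}(c). Under the first, take $\tau>0$ such that $b'=b+\tau e_i$ and $b''=b-\tau e_i$ are in $G$. Then $u_{b'}+u_{b''}\le0$ is a subsolution for $2b\cdot\bc$ with residual $r_{b'}+r_{b''}$. Lemma \ref{Lbasic} gives $\eta_y^f(r_{b'})<\infty$. By exactness $b'\cdot\bc$ is integrable, and hence so is $c_i$.

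By (\ref{Eint}) applied to $f_b$, the set $S_0:=\{V_b<\infty\}$ does not depend on $b\in G$. On this set, $z_b(y):=\eta_y^{f_b}(\bc)$ is a measurable $\R^{N+1}$-valued function. Define the closed convex sets
\begin{align*}
D(y)&:=\{v\in\R^{N+1}:b\cdot v\ge V_b(y)\ \mbox{for all }b\in G_0\},\\
D(y,a)&:=\{v\in\R^{N+1}:b\cdot v\ge F_b(y,a)\ \mbox{for all }b\in G_0\}\subseteq D(y).
\end{align*}
They are stable under addition of elements of $G^*$. The set $D(y)$ is nonempty exactly when $y\in S_0$, and then
\begin{equation}\label{Esupp}
z_b(y)\in D(y),\qquad b\cdot z_b(y)=V_b(y).
\end{equation}
For $b\in G_0$, choose a rational $\tau>0$ with all $b\pm\tau e_i\in G_0$. The inequalities that define $D(y)$ give
\begin{equation}\label{Ecoer}
\tau\max_i|v_i|\le b\cdot v+\max_{i,\pm}|V_{b\pm\tau e_i}(y)|,\qquad v\in D(y).
\end{equation}
The next two lemmas form an optimality equation for these sets.

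\begin{lemma}\label{Laumann}
Suppose $D(y,a)\ne\emptyset$, and put $p:=P(\cdot|y,a)$. Let $Z$ be the set of $p$-integrable measurable $z:S\to\R^{N+1}$ with $z(\cdot)\in D(\cdot)$ $p$-almost everywhere. Then
\[
D(y,a)=\{\bc^\circ(y,a)+p(z)+\zeta:\ z\in Z,\ \zeta\in G^*\}.
\]
\end{lemma}
\pf Call the right side $E$. We have $F_b(y,a)<\infty$ for all $b\in G_0$. By Lemma \ref{Lscalar}, $\bc(y,a)$ is finite and each $V_b$, $b\in G_0$, is $p$-integrable. By (\ref{Esupp}) and (\ref{Ecoer}), $z_b\in Z$, where $z_b$ is extended by zero off $S_0$. Hence $E$ is nonempty and convex, and $\inf_{v\in E}b\cdot v=F_b(y,a)$. By Lemma \ref{Lsep}, it remains to show that $E$ is closed.

Let $\bc^\circ(y,a)+p(z^k)+\zeta^k\to v$. For $b\in G_0$,
\[
\limsup_kp(b\cdot z^k)\le b\cdot(v-\bc^\circ(y,a)).
\]
So $\{z^k\}$ is bounded in $L^1(p)$ by (\ref{Ecoer}). By Theorem \ref{TK}, the Ces\`aro means of a subsequence converge almost everywhere to an integrable $z$. Since the sets $D(\cdot)$ are closed and convex, $z\in Z$. Fatou's lemma, with the lower bound $V_b$, gives $p(b\cdot z)\le b\cdot(v-\bc^\circ(y,a))$ for all $b\in G_0$. Thus $v-\bc^\circ(y,a)-p(z)\in G^*$. \done

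\begin{lemma}\label{Lonestep}
For $y\in S_0$, each extreme point of $D(y)$ belongs to $D(y,a)$ for some $a\in A(y)$.
\end{lemma}
\pf Let $E:=\bigcup_aD(y,a)\subseteq D(y)$. It suffices to prove that ${\rm conv}\,E=D(y)$.

By (\ref{Estat}), $z_b(y)=\bc^\circ(y,f_b(y))+P_{f_b}z_b(y)$. Since $b'\cdot z_b\ge V_{b'}$ on $S_0$ for all $b'\in G_0$, we get $z_b(y)\in D(y,f_b(y))$. So $\inf_{v\in E}b\cdot v=V_b(y)$ for $b\in G_0$. By Lemma \ref{Lsep}, we only need to show that ${\rm conv}\,E$ is closed.

The set $E$ is closed. Indeed, let $v^k\in D(y,a_k)$ converge to $v$. By inf-compactness of one of the functions $F_b(y,\cdot)$, the sequence $\{a_k\}$ has a limit point $a\in A(y)$. By lower semicontinuity of all of them, $v\in D(y,a)$.

Now let convex combinations $\sum_{j=0}^{N+1}p_j^kv_j^k$ of points of $E$ converge to $v$. By (\ref{Ecoer}), the vectors $p_j^kv_j^k$ are bounded. Along a subsequence, $p_j^k\to p_j$ and $p_j^kv_j^k\to\zeta_j$. If $p_j>0$, then $\zeta_j/p_j\in E$. If $p_j=0$, then $b\cdot\zeta_j\ge\lim_kp_j^kV_b(y)=0$ for $b\in G_0$, so $\zeta_j\in G^*$. Since $E+G^*\subseteq E$, we obtain $v\in{\rm conv}\,E$. \done

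\begin{lemma}\label{Lextreme}
If $x\in S_0$, then each extreme point $v^*$ of $D(x)$ equals $\eta_x^f(\bc)$ for some deterministic stationary policy $f$.
\end{lemma}
\pf If $D(x)\ne\{v^*\}$, then $v^*$ is a relative boundary point. So it minimizes a linear functional that is not constant on $D(x)$. Repeat this step within the set of minimizers, which has a smaller dimension, until only $v^*$ is left. Append the coordinate functionals to the list so obtained, and let $\prec$ be the lexicographic order defined by the list. This is a total order on $\R^{N+1}$, invariant under translations and positive scalings, and $v^*$ is the least element of $D(x)$. Since $v^*+G^*\subseteq D(x)$, we have $\zeta\succeq0$ for all $\zeta\in G^*$.

Let $S^*$ be the set of $y$ such that $D(y)$ has a least element, and call this element $m(y)$. The sets $\{v'\in D(y):v'\prec v\}$ are $\sigma$-compact. By Theorem \ref{TAK}, the set of pairs $(y,v)$ for which they are nonempty is measurable, and they have a measurable selection $\psi(y,v)$ on it. Removing these pairs from the graph of $D(\cdot)$ leaves the graph of $m$. So $S^*$ and $m$ are measurable, again by Theorem \ref{TAK}.

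A least element of a convex set is an extreme point. By Lemma \ref{Lonestep}, the compact set $\{a:m(y)\in D(y,a)\}$ is therefore nonempty for $y\in S^*$. Theorem \ref{TAK} gives a policy $f$ with $m(y)\in D(y,f(y))$ on $S^*$.

Fix $y\in S^*$ and let $p=P_f(\cdot|y)$. By Lemma \ref{Laumann}, $m(y)=\bc_f^\circ(y)+p(z)+\zeta$ with $z\in Z$ and $\zeta\in G^*$. Here $\zeta=0$, because $m(y)-\zeta\in D(y)$ and $\zeta\succeq0$.

Suppose that $z(\cdot)$ fails to be the least element of $D(\cdot)$ on a set of positive $p$-measure. On a subset of positive measure, $\psi(\cdot,z(\cdot))$ is bounded. Replace $z$ by this function there, and call the result $z'\in Z$. The first functional in our list that does not vanish on $z'-z$ almost everywhere is nonpositive on it almost everywhere. Hence $p(z')\prec p(z)$. Then $\bc_f^\circ(y)+p(z')$ is a point of $D(y)$ that precedes $m(y)$, a contradiction. We have proved that
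\[
P_f(S\setminus S^*|y)=0,\qquad m(y)=\bc_f^\circ(y)+P_fm(y),\qquad y\in S^*,
\]
where the integral converges absolutely.

Let $b\in G_0$. On $S^*$ the function $g:=b\cdot m-u_b\ge V_b-u_b$ is nonnegative. Since $F_b(y,f(y))<\infty$, the function $u_b$ is $P_f(\cdot|y)$-integrable, and $g=(r_b)_f^\circ+P_fg$ on $S^*$. Iteration gives $\eta_x^f(r_b)\le g(x)$. By exactness, $\eta_x^f(b\cdot\bc)\le b\cdot v^*$. By (\ref{Eint}), the vector $v':=\eta_x^f(\bc)$ is finite. It lies in $D(x)$, and $v^*-v'\in G^*$. Thus $v'\preceq v^*$, and so $v'=v^*$. \done

We return to problem (\ref{PC}). Let $\pi$ be feasible with $\eta_x^\pi(c_0)<\infty$, and let $b\in G$. All $c_i^+$ are $\eta_x^\pi$-integrable. By Lemma \ref{Lbasic}, so is $b\cdot\bc$, and hence so are all $c_i$. Therefore
\[
V_b(x)\le b_0\eta_x^\pi(c_0)+\sum_{j\ge1}b_jd_j.
\]
Taking the infimum over such $\pi$ shows that $d_0$ is finite and $\bd\in D(x)$.

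The recession cone of $D(x)$ is $G^*$, which contains no line because $G$ is open. By Theorem \ref{TR}, $\bd\in v+G^*$ for a point $v$ of a polytope spanned by extreme points of $D(x)$. Since $(1,\dots,1)\in G^*$, we may move $v$ in the direction $-(1,\dots,1)$ until it lies on a supporting hyperplane of this polytope. By Carath\'eodory's theorem in that hyperplane, $N+1$ extreme points then suffice. Lemma \ref{Lextreme} thus gives policies $f_0,\dots,f_N$ and a probability vector $(p_k)$ such that all $c_i$ are $\eta_x^{f_k}$-integrable and
\begin{equation}\label{Emix}
\overline\eta:=\sum_{k=0}^Np_k\eta_x^{f_k}\quad\mbox{satisfies}\quad b\cdot\overline\eta(\bc)\le b\cdot\bd,\qquad b\in G.
\end{equation}

Let $\omega_k\ge0$ be the density of $p_k\eta_x^{f_k}(dy\times A)$ with respect to $\overline\eta(dy\times A)$, chosen so that $\sum_k\omega_k=1$ everywhere. Then
\begin{equation}\label{Ephi}
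\varphi(da|y):=\sum_{k=0}^N\omega_k(y)\delta_{f_k(y)}(da)
\end{equation}
is a stationary policy, and $\overline\eta(dy\times da)=\overline\eta(dy\times A)\varphi(da|y)$. By (\ref{Eflow}), the measure $\overline\nu(dy):=\int_A(\alpha+q_y(a))\overline\eta(dy\times da)$ satisfies $\overline\nu=\delta_x+\overline\nu P_\varphi$. So $\overline\nu\ge\sum_nP_\varphi^n(\cdot|x)$, and (\ref{Estat}) gives
\begin{equation}\label{Edom}
\eta_x^\varphi\le\overline\eta.
\end{equation}
This domination argument is well known, and it would finish the proof for nonnegative costs, cf.\ \cite{DHP}. With signed costs, $\varphi$ might lose some of the reward. The last lemma excludes this.

\begin{lemma}\label{Lrandom}
Let $u$ be an exact subsolution for $c$ with residual $r$, and let $\varphi$ have the form (\ref{Ephi}). If $\eta_x^\varphi(|c|)<\infty$, then $\eta_x^\varphi(c)=u(x)+\eta_x^\varphi(r)$.
\end{lemma}
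\pf Let $Y(y):=\eta_y^\varphi(|c|)$ and $S':=\{Y<\infty\}$. By Lemma \ref{Lbasic},
\[
H(y):=\eta_y^\varphi(c)-u(y)-\eta_y^\varphi(r)
\]
is finite and nonnegative on $S'$. Let $y\in S'$ and $a=f_k(y)$ with $\omega_k(y)>0$. By (\ref{Estat}), $c(y,a)$ and $r(y,a)$ are finite. Moreover, $P(\cdot|y,a)$ is concentrated on $S'$ and integrates $Y$, $u$ and $H$. From (\ref{Estat}) and $r^\circ=c^\circ+Pu-u$ we get, on $S'$,
\[
P_\varphi H=H,\qquad P_\varphi Y=Y-|c|_\varphi^\circ.
\]

Put $g:=H-2Y$, so that $P_\varphi g-2|c|_\varphi^\circ=g$. The left side is an average over the actions $f_k(y)$ with $\omega_k(y)>0$. Choose the first action whose term is not below the average. After an arbitrary measurable extension off $S'$, this gives a policy $f$ under which $S'$ is never left and
\[
P_fg\ge g+2|c|_f^\circ\quad\mbox{on }S'.
\]
The function $g'(y):=-u(y)-g(y)=\eta_y^\varphi(r)-\eta_y^\varphi(c)+2Y(y)$ is nonnegative on $S'$. Since $-P_fu\le c_f^\circ-u$, it satisfies
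\[
P_fg'\le g'-|c|_f^\circ\quad\mbox{on }S'.
\]
Hence $P_f^ng'\le g'$ and $\eta_y^f(|c|)\le g'(y)<\infty$ for $y\in S'$.

By Lemma \ref{Lbasic} and exactness, $u$ is $P_f^n(\cdot|y)$-integrable and $P_f^nu^-(y)\to0$. Thus $g=-u-g'$ is also $P_f^n(\cdot|y)$-integrable, and
\[
g(y)\le P_f^ng(y)\le P_f^nu^-(y)\to0.
\]
So $H\le2Y$ on $S'$. Finally, $H(x)=P_\varphi^nH(x)\le2P_\varphi^nY(x)$. The right side tends to zero, being twice the tail of the convergent series for $Y(x)$. \done

By (\ref{Edom}), all $c_i$ are $\eta_x^\varphi$-integrable. For $b\in G$, Lemma \ref{Lrandom}, (\ref{Edom}), exactness and (\ref{Emix}) give in turn
\[
b\cdot\eta_x^\varphi(\bc)=u_b(x)+\eta_x^\varphi(r_b)\le u_b(x)+\overline\eta(r_b)=b\cdot\overline\eta(\bc)\le b\cdot\bd.
\]
The inequality between the outer terms extends to the closure of $G$, which contains $\lambda+\epsilon e_i$. Since $\lambda$ is a multiplier,
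\[
\epsilon\big(\eta_x^\varphi(c_i)-d_i\big)\le\lambda\cdot\big(\bd-\eta_x^\varphi(\bc)\big)\le0,\qquad i=0,\dots,N.
\]
So $\varphi$ is feasible and optimal, and Theorem \ref{Tmain} is proved. \done

\subsection{Proofs of the other statements}

\par\noindent\textit{\underline{Proof of Theorem \ref{Tdrift}}.} (a) By Condition \ref{Cdrift}(a), the residual of $-w$ satisfies
\[
r\ge(\alpha-\rho)w+(1-\gamma)c^+\ge0.
\]
So $-w$ is a subsolution.

Fix $f$. We regard functions of $(y,f(y))$ as functions of $y$, and $\eta_y:=\eta_y^f$ as a measure on $S$. Let $S_f:=\{y:\eta_y(r)<\infty\}$. Off $S_f$, exactness follows from Lemma \ref{Lbasic}. Let $y\in S_f$. Then $\eta_y$ is concentrated on $S_f$ by (\ref{Estat}), and $\eta_y(w+c^+)<\infty$. By Lemma \ref{Lbasic}, $c$ is $\eta_y$-integrable. Hence so is
\[
g(z):=\alpha w(z)-\int_Sw(z')q(dz'|z,f(z)),
\]
which equals $r-c$ on $S_f$. We have to prove that $\eta_y(g)=w(y)$.

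Take $\beta>\max\{\alpha,\rho'\}$, and mark with $\beta$ the objects defined with this discount rate and initial state $y$. Note that $\eta_y^\beta\le\eta_y$. Condition \ref{Cdrift}(b) gives $P^\beta w'\le w'+Mc^+/(\beta+q)$ on $S_f$, so that
\[
\nu_n^\beta(w')\le w'(y)+M\eta_y(c^+).
\]
By (\ref{Eflow}) and Condition \ref{Cdrift}(c),
\[
\sum_n\nu_n^\beta\big(wI\{w>\varepsilon w'\}\big)\le(\beta+M_\varepsilon)\,\eta_y(w+c^+)<\infty.
\]
Thus $\nu_n^\beta(w)$ is finite, and its upper limit is at most $\varepsilon(w'(y)+M\eta_y(c^+))$ for every $\varepsilon>0$. So $\nu_n^\beta(w)\to0$. With $g_\beta:=g+(\beta-\alpha)w$, we obtain
\[
\eta_y^\beta(g_\beta)=\sum_n\big(\nu_n^\beta(w)-\nu_{n+1}^\beta(w)\big)=w(y),\qquad y\in S_f.
\]

Under $f$ the process is a homogeneous minimal Markov jump process. Its resolvents satisfy $\eta_y=\eta_y^\beta+(\beta-\alpha)\int_S\eta_y(dz)\eta_z^\beta$. Applied to the $\eta_y$-integrable function $g_\beta$, this gives
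\[
\eta_y(g)+(\beta-\alpha)\eta_y(w)=w(y)+(\beta-\alpha)\eta_y(w).
\]
Since $\eta_y(w)<\infty$, we get $\eta_y(g)=w(y)$.

(b) Under (S), $Pg(x,\cdot)$ is lower semicontinuous for every measurable $g\ge0$. So $r^\circ+PU_k$ is inf-compact in the action.

Under (W) we argue as in \cite{FKZ}. Suppose $U_k$ is lower semicontinuous. Since $q_x(a)$ is continuous, $r^\circ+PU_k$ is then lower semicontinuous on $\K$. If this function is at most $t$ at points $(y_j,a_j)$ with $y_j\to y$, then $\{a_j\}$ has a limit point $a\in A(y)$, and the function is at most $t$ at $(y,a)$. With $y_j\equiv y$ this is inf-compactness. In general it shows that $\{U_{k+1}\le t\}$ is closed, which completes the induction. \done

\par\noindent\textit{\underline{Proof of Theorem \ref{Tconv}}.} (a)$\Rightarrow$(b). Let $u$ and $r$ be as in Definition \ref{Dtame}(b). Taking $k=0$ there shows that $r^\circ(x,\cdot)$ is inf-compact. A strictly positive combination of the cost rates has the form $tc+g$, where $t>0$ and $g\ge0$ is lower semicontinuous in the action. Since $c^-$ is always integrable, $\eta_x^\pi(tc+g)=t\eta_x^\pi(c)+\eta_x^\pi(g)$. Hence $tu$ is an exact subsolution for $tc+g$. Its residual $tr+g$ satisfies (S). Now apply Theorem \ref{Tdrift}(b), and Theorem \ref{Tmain} with $\lambda=0$.

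The implication (b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). Let $f^*$ be optimal for $c$. Then $V:=V_c$ is measurable and real-valued. Let $r$ be defined by $r^\circ=c^\circ+PV-V$. We shall show that $V$ is an exact subsolution and that $r$ satisfies (S).

Given $f$, let $\pi^n$ use $f$ up to the $n$th jump and $f^*$ afterwards. The negative parts have finite integrals, so
\[
\eta_x^{\pi^{n+1}}(c)=c_f^\circ(x)+\int_S\eta_y^{\pi^n}(c)P_f(dy|x).
\]
For $n=0$ this reads $\eta_x^{\pi^1}(c)=V(x)+r_f^\circ(x)$. Since $f(x)$ can be any element of $A(x)$, we get $r\ge0$, and $V$ is a subsolution. Taking $f=f^*$ gives $r(y,f^*(y))=0$. By induction,
\begin{equation}\label{Eswitch}
\eta_x^{\pi^n}(c)=V(x)+\sum_{k<n}P_f^kr_f^\circ(x)\le V(x)+\eta_x^f(r).
\end{equation}

Let ${\rm dist}\le1$ be a compatible metric on $A$, and put $g_f(y,a):={\rm dist}(a,f(y))$. We claim that, for any policies $\pi_{(k)}$ and any real $d$,
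\begin{equation}\label{Eclosed}
\eta_x^{\pi_{(k)}}(c)\le d\ \mbox{for all }k\quad\mbox{and}\quad\eta_x^{\pi_{(k)}}(g_f)\to0\qquad\Longrightarrow\qquad\eta_x^f(c)\le d.
\end{equation}
Indeed, problem (\ref{PC}) with $c_0=g_f$, $c_1=c$ and $d_1=d$ then has value zero. By (c), it has an optimal policy $\pi$. All the measures $\mu_n$ of this policy are concentrated on the graph of $f$. By (\ref{Eflow}), $\eta_x^\pi=\eta_x^f$, so $f$ is feasible.

Since $f$ is nonexplosive, $\eta_x^{\pi^n}(g_f)\le\alpha^{-1}E_x^f[e^{-\alpha t_n}]\to0$. So (\ref{Eswitch}) and (\ref{Eclosed}) give $\eta_x^f(c)\le V(x)+\eta_x^f(r)$. Together with Lemma \ref{Lbasic}, this shows that $V$ is exact.

It remains to prove that $r^\circ(x,\cdot)$ is inf-compact for each fixed $x$. Let $f^a$ use the action $a$ at $x$ and agree with $f^*$ elsewhere. Let $\chi(y):=E_y^{f^*}[e^{-\alpha T}]$, where $T$ is the hitting time of $x$. Decomposition at the successive returns to $x$ gives
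\[
L(a):=\sum_{n\ge0}P_{f^a}^n(\{x\}|x)=\frac1{1-P\chi(x,a)}.
\]
By setwise continuity and stability, $L$ is continuous and $1\le L\le1+\overline q_x/\alpha$. By exactness,
\[
\eta_x^{f^a}(c)=V(x)+L(a)r^\circ(x,a).
\]

Let $a_k\in A(x)$, $k\ge1$, satisfy $r^\circ(x,a_k)\le t$. Suppose that $\{a_k\}$ has no limit point in $A(x)$. Let $c_0$ vanish at the states other than $x$, and put
\[
c_0(x,a):=\min\Big\{1,\ \inf_k\big(1/k+{\rm dist}(a,a_k)\big)\Big\}.
\]
This function is continuous and strictly positive on $A(x)$. So $\eta_x^\pi(c_0)\ge\mu_0(c_0^\circ)>0$ for every $\pi$. On the other hand, $\eta_x^{f^{a_k}}(c_0)\le1/(k\alpha)$, and all $f^{a_k}$ are feasible for $c_1=c$ and $d_1=V(x)+t(1+\overline q_x/\alpha)$. This contradicts (c).

We may therefore assume that $a_k\to a\in A(x)$. Then $\eta_x^{f^{a_k}}(g_{f^a})\le{\rm dist}(a_k,a)/\alpha\to0$. For each $d>V(x)+L(a)t$ we have $\eta_x^{f^{a_k}}(c)\le d$ for large $k$. By (\ref{Eclosed}), $V(x)+L(a)r^\circ(x,a)\le d$. Hence $r^\circ(x,a)\le t$. Thus (S) holds, and $c$ is tame by Theorem \ref{Tdrift}(b). \done

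\section{Conclusion}\label{Sconcl}

We obtained a deterministic stationary optimal policy for every tame cost rate, and a stationary optimal policy for the constrained problem under Condition \ref{Ccon}. The lower bounding function of \cite{GPZ} is one source of exact subsolutions. Drift inequalities that involve the cost give others, and they cover models with unbounded controls in which the objective is not lower semicontinuous on the feasible set. Under the assumptions of Theorem \ref{Tconv}, tameness is also necessary for the existence statements to hold with all accompanying nonnegative lower semicontinuous cost rates. We do not know whether there is a similar characterization for weakly continuous or explosive models.

\appendix
\section{Appendix}

\begin{theorem}[Arsenin and Kunugui; Theorem 18.18 of \cite{Kechris}]\label{TAK}
Let $X$ and $Y$ be Borel spaces, and let $B\subseteq X\times Y$ be a measurable set whose sections $B_x$ are $\sigma$-compact. Then $\{x:B_x\ne\emptyset\}$ is measurable, and on this set there is a measurable mapping $\psi$ with $\psi(x)\in B_x$.
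\end{theorem}

\begin{theorem}[Koml\'os \cite{Komlos}]\label{TK}
Let $p$ be a finite measure. Each bounded sequence in $L^1(p)$ has a subsequence such that the Ces\`aro means of all its further subsequences converge almost everywhere to the same integrable function.
\end{theorem}

Applied to one coordinate after another, this statement extends to $\R^n$-valued functions.

\begin{theorem}[see Theorem 18.5 of \cite{Rock}]\label{TR}
Each point of a closed convex subset of $\R^n$ that contains no line is the sum of a convex combination of extreme points and an element of the recession cone.
\end{theorem}

\begin{lemma}\label{Lsep}
Let $G\subseteq\R^n$ be a nonempty open convex cone, $G_0$ the set of its rational points, and $G^*$ its dual cone. Let $E$ be a nonempty closed convex set with $E+G^*\subseteq E$. If $s(b):=\inf_{v\in E}b\cdot v$ is finite on $G_0$, then
\[
E=\{v:b\cdot v\ge s(b)\ \mbox{for all }b\in G_0\}.
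\]
\end{lemma}
\pf The function $s$ is concave and finite on $G={\rm conv}\,G_0$, hence continuous there. If $v\notin E$, then separation gives $b$ with $b\cdot v<s(b)$. Since $s(b)>-\infty$, the vector $b$ belongs to $G^{**}$, which is the closure of $G$. For $b'\in G$ and small $t>0$, we have $b+tb'\in G$ and
\[
s(b+tb')\ge s(b)+ts(b')>(b+tb')\cdot v.
\]
By continuity, this strict inequality also holds at some point of $G_0$. \done

\end{document}
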